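# Sparse stochastic spanning: a regression characterization, null limit theory and a rate-optimal test

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tests of whether $q$ out of $p$ assets span a long-only opportunity set for all risk-averse investors, given $T$ observations. For any returns with finite means, spanning is equivalent to a regression-type restriction on residual returns. For fixed $p$, the $\sqrt T$ limit used by existing tests is identically zero under the null, provided returns are geometrically mixing and have more than two moments, a density with convex support and a unique highest mean. If the density is also continuous and log-concave, the estimated diversification loss is at most of order $1/T$ up to logarithms. For i.i.d. returns with a continuous positive density and power tails of index $\rho>2$, it has order $T^{1/\rho-1}$ and an explicit Poisson limit. We then construct a finite-sample test that allows $p\gg T$. It needs a known bound on a moment ratio, but no density. It detects gains of order $q\ln(pT)/T$ that an investor with strongly concave utility obtains from $O(q)$ further assets. This rate is minimax optimal when $p\ge\max(q^3,T^c)$ for some $c>0$ and $q^2\ln p=o(T)$.

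**Keywords and phrases:** stochastic dominance, spanning, under-diversification, degenerate limit, heavy tails, minimax testing.

**JEL Classification:** C12, C14, C58, D81, G11.

## 1 Introduction

Whether a few assets serve investors as well as many is an old question (Evans and Archer (1968)). For mean-variance (MV) investors, its statistical side is well understood. Spanning is a restriction on a regression (Huberman and Kandel (1987)), tests exist under short-sale constraints (De Roon, Nijman and Werker (2001)), and the smallest spanning set can be estimated (Liao, Wang and Zhou (2025)).

Arvanitis et al. (2019) replace the MV criterion by second-order stochastic dominance (SSD), which covers every risk averter. Arvanitis, Scaillet and Topaloglou (2024), henceforth AST, search for a sparse spanning set and report that 45 stocks suffice for the S&P 500. Both papers estimate the largest utility loss from restricting the set of assets, scale it by $\sqrt T$, and approximate its limit by subsampling. This leaves three questions open. What replaces the regression restriction outside the MV framework? What is the distribution of the estimated loss when spanning holds? How small a loss can any test detect?

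Our first contribution is a regression characterization. A set of assets spans if and only if every portfolio return is the sum of a return from that set and a residual whose mean is nonpositive on every left tail of that return (Theorem 1). Only finite means are needed.

The second contribution is a null limit theory for fixed $p$ and geometrically mixing returns with more than two moments. The inference in AST requires a nondegenerate $\sqrt T$ limit, as does the related exactness result of Arvanitis, Scaillet and Topaloglou (2020). We show that under SSD spanning this limit is zero whenever returns have a density with convex support and a unique highest mean (Theorem 2). The actual order depends on the tails.

- With a continuous log-concave density, it is at most $1/T$ up to logarithms (Theorem 3).
- If thresholds are trimmed on the left and the density is regular, the logarithms disappear. We obtain an explicit limit under a regular regression null (Theorem 4).
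- With i.i.d. returns whose density has power tails, the statistic is driven by extreme observations and converges to a Poisson functional (Theorem 5).

The third contribution is a test of sparse spanning based on the residuals of Theorem 1. Given a bound on a moment ratio, it has a finite-sample level guarantee with $p\gg T$. For investors with strongly concave utility, it detects gains of order $q\ln(pT)/T$ from $O(q)$ additional assets (Theorem 6). Theorem 7 gives a matching lower bound in high dimensions. Proposition 1 exhibits alternatives that the new test detects with probability tending to one, and the plain subsampling test with probability tending to zero.

Several ingredients come from earlier work. Ross (1978) characterizes fund separation with unrestricted short sales through conditional mean restrictions. Tail means of marginal trades appear in Shalit and Yitzhaki (1994), and Post (2003) uses first-order conditions to test SSD efficiency. Our fixed point argument resembles the construction of a Lindahl equilibrium (Foley (1970)). Second-order limits of optimal values and degenerate functionals are studied by Shapiro (2000) and Chen and Fang (2019). The difficulty here is uniformity over utilities whose curvature is not bounded away from zero. The test uses medians of block statistics (see Lugosi and Mendelson (2019)), and the lower bound uses the standard mixture argument (see Baraud (2002)).

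Section 2 fixes the framework and Section 3 gives the characterization. Section 4 develops the limit theory, Section 5 presents the test, and Section 6 concludes. All proofs are in the Appendix.

## 2 Background: Sparse SSD Spanning

Let $X$ be the vector of returns on $p\ge2$ assets, with finite mean $\mu$. Portfolios lie in the unit simplex $\Lambda$, whose vertices are $\iota_1,\dots,\iota_p$. A *menu* is a nonempty set $S$ of assets, and $\Lambda_S$ is the corresponding face of $\Lambda$. For portfolios $\kappa,\lambda$, we write throughout
$$d=\lambda-\kappa,\qquad e=d'X,\qquad \lambda_s=\kappa+sd .$$
Put $\Psi(z,\lambda)=E[X1\{\lambda'X\le z\}]$. The lower partial moment differential is
$$D(z,\kappa,\lambda)=E(z-\kappa'X)_+-E(z-\lambda'X)_+=\int_0^1d'\Psi(z,\lambda_s)\,ds. \tag{1}$$
The last expression extends $D$ continuously to $z\in[-\infty,\infty]$. The function $D$ is convex in $\kappa$.

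**Definition 1.** We write $\kappa\succeq\lambda$ if $D(z,\kappa,\lambda)\le0$ for all $z$. The menu $S$ *spans* if $\Gamma_S(\lambda)=\{\kappa\in\Lambda_S:\kappa\succeq\lambda\}$ is nonempty for every $\lambda\in\Lambda$. *Sparse spanning* holds if some menu with $|S|\le q$ spans.

An *investor* is a probability measure $\nu$ on $[-\infty,\infty]$, with marginal utility $u_\nu'(y)=\nu([y,\infty])$. Up to constants, this gives all nondecreasing concave 1-Lipschitz utilities. The set of investors is weakly compact. Let $U_\nu(\lambda)=Eu_\nu(\lambda'X)$, so that $U_\nu(\lambda)-U_\nu(\kappa)=\int D\,d\nu$. On functions of $z$, a subscript $\nu$ denotes integration against $\nu$.

By the minimax theorem (Sion (1958)), the diversification loss of $S$ is
$$\eta(S)=\max_\nu\Big[\max_\Lambda U_\nu-\max_{\Lambda_S}U_\nu\Big]=\max_{\lambda\in\Lambda}\min_{\kappa\in\Lambda_S}\max_zD(z,\kappa,\lambda). \tag{2}$$
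Thus $S$ spans iff $\eta(S)=0$, and sparse spanning holds iff $M_q=\min_{|S|\le q}\eta(S)=0$. The sample analogues based on $X_1,\dots,X_T$ are $\Psi_T$, $D_T$, $U_{T,\nu}$, $\eta_T$ and $M_{q,T}$.

Lemma 3 of AST moves the maximum over $z$ outside all the minima. This can lower the value. With four equally likely states and returns $(0,2,4,4)$ and $(1,1,3,5)$, the second asset is optimal for each $z\le3$ and the first for each $z\ge3$. The interchanged value for $q=1$ is therefore zero, while $z=1$ and $z=4$ show that $M_1\ge1/4$. We work with (2). The interchanged statistic lies in $[0,M_{q,T}]$, so our upper bounds on $M_{q,T}$ also apply to it.

## 3 Spanning as a Regression Restriction

**Theorem 1.** *Suppose that $E|X|<\infty$. The following are equivalent.*

*(a) The menu $S$ spans.*

*(b) For every $\lambda\in\Lambda$ there is $\kappa\in\Lambda_S$ such that*
$$\lambda'X=\kappa'X+e,\qquad E[e\,1\{\kappa'X\le z\}]\le0\quad\text{for all }z. \tag{3}$$

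*(c) The set $\Gamma_S(\lambda)$ is nonempty whenever $\lambda$ holds at most one asset outside $S$.*

The main point is the necessity of (b). For a given pair of portfolios, (3) is stronger than dominance, since it says that no risk averter wants to take even a small step from $\kappa$ toward $\lambda$. Under spanning, one $\kappa$ achieves this for all investors at once.

The residual $e$ plays the role of the Huberman–Kandel regression error. Its tail means are pricing errors. Near an interior optimum, the utility loss is quadratic in those errors. This is why the loss has a degenerate first-order limit, and why we base the test of Section 5 on (3).

## 4 Null Limit Theory for the Diversification Loss

In this section $p$ is fixed.

**Assumption 1.** The process $(X_t)$ is strictly stationary, with geometrically decaying $\beta$-mixing coefficients $\beta_\ell$. Moreover $E|X|^{2+\delta}<\infty$ for some $\delta>0$, and $\mu_1>\mu_j$ for all $j\ne1$.

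**Theorem 2.** *Suppose that Assumption 1 holds and that $X$ has a density with convex support. If $\kappa$ and $\lambda$ both maximize $U_\nu$ over $\Lambda$, then $u_\nu(\kappa'X)=u_\nu(\lambda'X)$ almost surely. Consequently, if $S$ spans, then $\sqrt T\,\eta_T(S)\to0$ in probability.*

The nondegeneracy Condition ND of AST asks for a pair of optimizers whose utility difference has positive variance. Under these assumptions and sparse spanning, it fails.

To find the actual rate we need some smoothness.

**Assumption 2.** The density $f$ of $X$ is continuous on $\mathbb R^p$, the set $\{f>0\}$ is convex, and $f(x)\le C(1+|x|)^{-p-\rho}$ for some $\rho>2$.

**Theorem 3 (light tails).** *Suppose that Assumptions 1 and 2 hold, that $f$ lies between two positive multiples of a quasi-concave function, and that $E\exp(c|X|)<\infty$ for some $c>0$. If $S$ spans, then $\eta_T(S)=O_p((\ln T)^C/T)$ for some constant $C$.*

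The conditions on $f$ hold for every continuous log-concave density, with bounded or unbounded support.

AST also consider trimming the thresholds on the left. Fix $z_0$ with $P(\lambda'X\le z_0)>0$ for all $\lambda\in\Lambda$. Let $\mathcal V_0$ be the investors supported on $[z_0,\infty]$, and let $\eta^0_T\le\eta_T$ be the sample loss maximized over $\mathcal V_0$. The nonparametric counterpart of the Huberman–Kandel null, for a proper subset $S$, is
$$X_{S^c}=BX_S+\varepsilon,\qquad E[\varepsilon\mid X_S]=0, \tag{4}$$
where each row of $B$ has positive entries summing to one. It implies spanning by Jensen's inequality. Write $\varepsilon=\Pi X$ and $H=-\partial\Psi/\partial\lambda$, and let $\mathcal G$ be the Gaussian limit of $\sqrt T(\Psi_T-\Psi)$.

**Theorem 4 (trimmed thresholds).** *Suppose that Assumptions 1 and 2 hold and that $S$ spans.*

*(a) Each $\nu\in\mathcal V_0$ has a unique optimal portfolio $\kappa_\nu$, and $\eta_T^0(S)=O_p(1/T)$.*

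*(b) Let $\mathcal N$ be the set of $\nu\in\mathcal V_0$ whose pricing errors $\pi_j(\nu)=(\iota_j-\kappa_\nu)'\Psi_\nu(\kappa_\nu)$ all vanish. Suppose that (4) holds, and that the investors in $\mathcal V_0$ who hold every asset of $S$ form a nonempty dense subset of $\mathcal N$. Then*
$$T\eta_T^0(S)\rightsquigarrow\max_{\nu\in\mathcal N}W_\nu,\qquad W_\nu=\max_{t\ge0}\Big\{t'\Pi\,\mathcal G_\nu(\kappa_\nu)-\tfrac12t'\Pi H_\nu(\kappa_\nu)\Pi't\Big\}.$$

Each $W_\nu$ is of the chi-bar-square type familiar from inequality testing (Gouriéroux, Holly and Monfort (1982)). For i.i.d. data it is positive with probability at least $1/2$, so the power of $T$ in Theorem 3 is sharp. When $|S|=2$, the denseness condition holds as soon as one investor in $\mathcal V_0$ holds both assets. Indeed, mixing a little of that investor into any $\nu\in\mathcal N$ gives an interior optimum.

With power tails and no trimming, both the rate and the limit change.

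**Theorem 5 (power tails).** *Let the $X_t$ be i.i.d., with a unique highest mean and a continuous positive density. Suppose that $t^{p+\rho}f(tx)\to\varphi(x)>0$ uniformly on $|x|=1$ as $t\to\infty$, where $\rho>2$. Let $(Y_i)$ be a Poisson process with intensity $|x|^{-p-\rho}\varphi(x/|x|)$. If $S$ spans, then*
$$T^{1-1/\rho}\eta_T(S)\rightsquigarrow\Xi_S=\sup_{\lambda\in\Lambda}\ \inf_{\kappa\in\Gamma_S(\lambda)}\ \sup_{z<0}\ \sum_i\big[(z-\kappa'Y_i)_+-(z-\lambda'Y_i)_+\big].$$
*The limit is almost surely finite, and it has unbounded support if $S$ omits an asset. Under sparse spanning, $T^{1-1/\rho}M_{q,T}$ converges in law to the minimum of $\Xi_S$ over the spanning menus with $|S|\le q$.*

The population law determines the dominating sets $\Gamma_S(\lambda)$, and all the randomness comes from extreme observations. For multivariate Student returns with three degrees of freedom, the rate is $T^{2/3}$.

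## 5 A Rate-Optimal Test of Sparse Spanning

We now let $p$ be arbitrary and drop Assumptions 1 and 2. Fix $q<m\le p$. With the convention $0/0=0$, define
$$R(z,\kappa,\lambda)=\frac{E[e\,1\{\kappa'X\le z\}]}{E|e|},\qquad A(S)=\sup_{\lambda:\,|S\cup\operatorname{supp}\lambda|\le m}\ \inf_{\kappa\in\Lambda_S}\ \sup_zR(z,\kappa,\lambda).$$
The quantity $A(S)$ is an SSD analogue of the appraisal ratio. Since $D\le R\,E|e|$, Theorem 1 shows that a menu with $|S|\le q$ spans iff $A(S)=0$.

**Assumption 3.** The process $(X_t)$ is strictly stationary with $\beta$-mixing coefficients $\beta_\ell$. There is a known $\sigma>0$ such that
$$\operatorname{Var}\Big(\sum_{t=1}^\ell g(X_t)\Big)\le\sigma^2\ell\,(E|d'X|)^2$$
for every $\ell$, every zero-sum $d$ with at most $m$ nonzero entries, and every measurable $g$ with $|g(x)|\le|d'x|$.

For i.i.d. data it suffices that $\|d'X\|_2\le\sigma\|d'X\|_1$. Under geometric mixing, a bound on $\|d'X\|_{2+\delta}/\|d'X\|_1$ suffices, by the usual covariance inequality. Atoms, ties and redundant assets are allowed.

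**Procedure.** Given a level $\alpha\in(0,1)$, set
$$k=\big\lceil200\,(m\ln p+6m\ln(T+1)+\ln(16/\alpha))\big\rceil,\qquad \ell=\lfloor T/(2k)\rfloor,\qquad \tau=4\sigma/\sqrt\ell .$$

1. Form $2k$ consecutive blocks of length $\ell$ and keep the $k$ odd ones.
2. On each block compute $\sum_te_t1\{\kappa'X_t\le z\}/\sum_t|e_t|$, where $e_t=d'X_t$. Let $\hat R$ be the median over blocks.
3. Define $\hat A$ from $\hat R$ as above, and let $\mathcal C=\{S:|S|\le q,\ \hat A(S)\le\tau\}$.
4. Reject sparse spanning iff $\mathcal C$ is empty.

An investor has *curvature* $\gamma>0$ if $U_\nu(\lambda)+\frac\gamma2E(\lambda'X)^2$ is concave on $\Lambda$. This holds, for example, if $-u_\nu''\ge\gamma$ on the range of returns. Her *gain* over $S$ is the largest increase in her optimal expected utility from enlarging $S$ to a menu of size at most $m$.

**Theorem 6.** *Suppose that Assumption 3 holds and that $T\ge2k$. With probability at least $1-\alpha-k\beta_\ell$, the following hold together.*

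*(a) The set $\mathcal C$ contains every spanning menu of size at most $q$, and no menu with $A(S)>2\tau$.*

*(b) For every $\gamma>0$, it contains no menu over which an investor with curvature $\gamma$ gains more than $2\tau^2/\gamma$.*

*(c) Let $m\ge2q$, and let $S^*$ span with $|S^*|\le q$. Suppose that removing any one asset of $S^*$ from the universe costs some investor with curvature $\gamma$ more than $2\tau^2/\gamma$. Then $S^*$ is the smallest element of $\mathcal C$.*

The null concerns all risk averters. Curvature enters only the power statements, and the procedure does not use $\gamma$. For fixed $\alpha$ and $m=3q+1$, the threshold in (b) is $O(\sigma^2q\ln(pT)/(\gamma T))$.

**Theorem 7.** *Let $m=3q+1$, $0<\gamma\le1/2$, $q^2\ln p\le\gamma^2T$ and $p/q^2\to\infty$. Consider i.i.d. returns in $[-1,1]^p$ that satisfy Assumption 3 with $\sigma=3$. Let the null be sparse spanning. Let the alternative be that an investor with curvature $\gamma$ gains at least*
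$$\frac{q\ln(p/q^2)}{32\,\gamma T}$$
*over every menu of size at most $q$. For any test, the two worst-case error probabilities sum to at least $1-o(1)$.*

For fixed $\gamma$ and $\sigma\ge3$, the bounds agree up to a constant when $p\ge\max(q^3,T^c)$ and $q^2\ln p=o(T)$.

Finally, we compare tests of a given menu for fixed $p$. The *plain subsampling test* rejects when $\sqrt T\eta_T(S)$ exceeds the $1-\alpha$ quantile of the same statistic over all subsamples of $b=\lfloor T^\omega\rfloor$ consecutive observations. Here $0<\omega<1$ and $\alpha<1/2$.

**Proposition 1.** *Let $P$ satisfy Assumptions 1 and 2 and (4), and let some $\nu\in\mathcal V_0$ hold every asset of $S$. There is a bounded $\psi$ such that the following hold for i.i.d. data from $dQ_T=(1+\theta_T\psi)\,dP$, where $\theta_T=T^{(\zeta-1)/2}$ and $0<\zeta<1$.*

*(a) For a large enough constant $\sigma$, Assumption 3 holds and $\hat A(S)>\tau$ with probability tending to one.*

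*(b) If $P$ is as in Theorem 3 and $\zeta<(1-\omega)/2$, the plain subsampling test rejects with probability tending to zero.*

*(c) If $P$ is as in Theorem 5 and $\zeta<1/\rho$, then $T^{1-1/\rho}\eta_T(S)$ has the same limit as under $P$.*

## 6 Concluding Remarks

Under the conditions of Section 4, the estimated diversification loss is not a $\sqrt T$ statistic when spanning holds. Treating it as one can forfeit all power against detectable alternatives. Testing the residual restriction (3) restores that power and attains the optimal rate in high dimensions.

Some questions remain. We do not obtain the limit law of the untrimmed statistic under light tails, and Theorem 5 assumes independence. The constants in Theorem 6 are far too conservative for samples of a few hundred months. The procedure also searches over all menus and solves nonconvex problems. We therefore make no claim about the empirical finding of 45 assets.

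## Appendix: Proofs

Constants $c,C>0$ may change from line to line. We use the following published results.

**(R1)** For a stationary geometrically $\beta$-mixing sequence, the empirical process of a VC-subgraph class with an $L^{2+\delta}$ envelope converges weakly to a Gaussian process with uniformly $L^2$-continuous paths (Arcones and Yu (1994), Theorem 2.1). Hence $\mathbb G_T=\sqrt T(\Psi_T-\Psi)\rightsquigarrow\mathcal G$. If $X$ has a density, $\mathcal G$ is continuous on $[-\infty,\infty]\times\Lambda$.

**(R2)** For i.i.d. data and a VC-subgraph class with envelope $F$, we have $E\sup_g|(P_T-P)g|^2\le C\,PF^2/T$, with $C$ depending only on the VC index (van der Vaart and Wellner (1996), Theorem 2.14.1).

**(R3)** The joint law of $n$ blocks that are at least $\ell$ periods apart is within total variation $n\beta_\ell$ of the product of their laws (see Yu (1994)).

**(R4)** Suppose that a class of events picks out at most $N$ subsets of any $2k$ points, and that $k\ge2/\delta^2$. In an i.i.d. sample of size $k$, all frequencies are within $\delta$ of their probabilities, except with probability at most $4Ne^{-k\delta^2/8}$ (Vapnik and Chervonenkis (1971)).

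Under Assumption 2,
$$H(z,\lambda)=|\lambda|^{-1}\int_{\lambda'x=z}xx'f(x)\,dx,$$
where the integral is with respect to surface measure. To see this, smooth the indicator in $\Psi$, differentiate, and pass to the limit. Dominated convergence shows that $H$ is bounded and continuous on $[-\infty,\infty]\times\Lambda$. The densities $f_\lambda$ of $\lambda'X$ are also uniformly bounded.

A nonzero zero-sum vector $d$ is never parallel to a portfolio. Hence $d'H(z,\lambda)d>0$ whenever $0<P(\lambda'X\le z)<1$. The vector $\tilde d=(d-(\lambda'd)\mathbf 1)/|d|$ satisfies $\lambda'\tilde d=0$, $d'\tilde d=|d|$ and $|\tilde d|\le C$.

If $\kappa$ maximizes $U_\nu$ over $\Lambda$, Taylor's formula gives
$$U_\nu(\kappa)-U_\nu(\lambda)\ge\int_0^1(1-s)\,d'H_\nu(\lambda_s)d\,ds. \tag{5}$$
Since the highest mean is unique, there is $c_0>0$ with
$$(\iota_1-\lambda)'\mu\ge c_0|\iota_1-\lambda|\quad\text{for all }\lambda\in\Lambda. \tag{6}$$

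### Proof of Theorem 1

Convexity gives $D(z,\kappa,\lambda)\le E[e1\{\kappa'X\le z\}]$, so (b) implies (c).

Assume (c), and let $\nu$ be atomless, so that $U_\nu$ is differentiable. A maximizer $\kappa$ over $\Lambda_S$ also maximizes over each $\Lambda_{S\cup\{j\}}$. Thus $(\iota_j-\kappa)'\nabla U_\nu(\kappa)\le0$ for all $j$, and $\kappa$ maximizes over $\Lambda$. Atomless investors are dense and the loss is continuous in $\nu$. Hence $\eta(S)=0$, which is (a).

Assume (a), and fix $\lambda$ and $t\in(0,1)$. The correspondence
$$\kappa\mapsto\Gamma_S(\kappa+t(\lambda-\kappa))$$
on $\Lambda_S$ has nonempty convex values and a closed graph. By Kakutani's theorem, some $\kappa_t$ satisfies $\kappa_t\succeq\kappa_t+t(\lambda-\kappa_t)$.

Each lower partial moment is convex along this ray and is no smaller at $t$ than at $0$. Therefore $\kappa_t\succeq\kappa_t+s(\lambda-\kappa_t)$ for all $s\in[t,1]$. A limit point $\kappa$ as $t\downarrow0$ satisfies $\kappa\succeq\lambda_s$ for all $s\in(0,1]$. Differentiating at $s=0$ gives (3) at every $z$ that is not an atom of $\kappa'X$. Right-continuity in $z$ gives it everywhere. ∎

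### Proof of Theorem 2

We show that (i) distinct optimizers give equal utility, and (ii) only optimizers contribute to the limit.

For (i), let $\kappa\ne\lambda$ be optimal, and let $\mathcal X$ be the support of $X$. Every $\lambda_s$ is optimal. By concavity and continuity, $s\mapsto u_\nu(\lambda_s'x)$ is affine for every $x\in\mathcal X$.

Fix $s\in(0,1)$ and $y$ in the open interval $I_s=\lambda_s'(\operatorname{int}\mathcal X)$. As $d$ is not parallel to $\lambda_s$, some $x\in\operatorname{int}\mathcal X$ has $\lambda_s'x=y$ and $d'x\ne0$. So $u_\nu$ is affine near $y$, and hence on all of $I_s$, with some slope $c_s\ge0$.

Since $\lambda_s'X\in I_s$ almost surely, $\nabla U_\nu(\lambda_s)=c_s\mu$. If $c_s>0$, optimality and (6) force $\lambda_s=\iota_1$. This is impossible because $\lambda_s$ is not a vertex. Thus $c_s=0$ for every $s\in(0,1)$, and
$$u_\nu(\lambda'X)-u_\nu(\kappa'X)=\int_0^1e\,u_\nu'(\lambda_s'X)\,ds=0\quad\text{a.s.}$$

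For (ii), let $\Theta$ be the compact set of $(\nu,\kappa,\lambda)$ such that $\kappa\in\Lambda_S$ maximizes $U_\nu$ over $\Lambda$. By spanning, every $\nu$ occurs in $\Theta$. Put $G=U_\nu(\kappa)-U_\nu(\lambda)\ge0$ and $\mathbb Z_T=\int_0^1d'\mathbb G_{T,\nu}(\lambda_s)\,ds$. Then
$$0\le\sqrt T\eta_T(S)\le\sup_\Theta(\mathbb Z_T-\sqrt T\,G).$$
By (R1), $\mathbb Z_T$ converges weakly to a continuous process $\mathbb Z$. For any $\delta>0$, the right side is at most $\sup_{G\le\delta}\mathbb Z_T$ with probability tending to one. As $\delta\downarrow0$, $\sup_{G\le\delta}\mathbb Z$ decreases to $\sup_{G=0}\mathbb Z$, which is zero by (i). ∎

### Proof of Theorem 3

We (i) bound tail moments by curvature, (ii) control the nearly linear part of a utility, (iii) bound the sampling error, and (iv) combine the bounds. Write $\lesssim$ for inequality up to a factor $C(\ln T)^C$. Choose $L=C\ln T$ so that $E[(1+|X|^2)1\{|X|>L\}]\le T^{-4}$.

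For (i), take a ball around some $x_0$ on which $f\ge c$. By boundedness and quasi-concavity, $f((1-t)x+ty)\ge cf(x)$ for all $x$, all $y$ in the ball and all $t\in[0,1]$.

Fix $\lambda$ and a zero-sum $d$ with $0<|d|\le\sqrt2$. Put $h(z)=d'H(z,\lambda)d$ and $\bar z=\lambda'x_0$. For a small constant $c_1$, the points $y_\pm=x_0+c_1\mathbf 1\pm c_1\tilde d$ lie in the ball. For $-L\le z'<z\le\bar z$, let $t=(z-z')/(\bar z+c_1-z')$. Then $1-t\gtrsim1$ and $t\gtrsim z-z'$.

The maps $x\mapsto(1-t)x+ty_\pm$ send the hyperplane $\{\lambda'x=z'\}$ onto $\{\lambda'x=z\}$, with Jacobian $(1-t)^{p-1}$. The average over the two signs of $((1-t)d'x+t\,d'y_\pm)^2$ is at least $c[(1-t)^2(d'x)^2+t^2|d|^2]$. Changing variables gives
$$h(z')+(z-z')^2|d|^2f_\lambda(z')\lesssim h(z).$$
The same bound holds for $\bar z\le z<z'\le L$ by symmetry.

Let $E_z=\{\lambda'X\le z\}$ if $z\le\bar z$, and $E_z=\{\lambda'X>z\}$ otherwise. The second term on the left and the boundedness of $f_\lambda$ give $P(E_z)\lesssim\delta+h(z)/(|d|^2\delta)+T^{-4}$ for every $\delta>0$. Optimizing over $\delta$, and separately integrating the first term over $z'$, we obtain
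$$|d|P(E_z)\lesssim\sqrt{h(z)}+T^{-4},\qquad E[e^21_{E_z}]\lesssim h(z)+T^{-4}. \tag{7}$$

For (ii), fix $\nu$, an optimal $\kappa\in\Lambda_S$ and any $\lambda\ne\kappa$. Put
$$G=U_\nu(\kappa)-U_\nu(\lambda),\qquad h_s=d'H_\nu(\lambda_s)d,\qquad v_s=\nu((\lambda_s'x_0,\infty]).$$
We claim that
$$v_s|d|\lesssim\sqrt{h_s}+\sqrt G+T^{-4}. \tag{8}$$
Apply (i) at $\lambda_s$. Since $\Psi(z,\lambda_s)-\mu1\{z>\bar z\}=\pm E[X1_{E_z}]$, (7) and Jensen's inequality give
$$|d|\,|\Psi_\nu(\lambda_s)-v_s\mu|\lesssim\sqrt{h_s}+T^{-4}.$$
This proves (8) if $|\Psi_\nu(\lambda_s)-v_s\mu|\ge c_0v_s/4$.

Otherwise, as $H$ is bounded, the gradient $\Psi_\nu$ stays within $c_0v_s/2$ of $v_s\mu$ on a ball of radius $cv_s$ around $\lambda_s$. If this ball contains $\iota_1$, then (6) and concavity give $\kappa=\iota_1$ and $G\ge c_0v_s|d|/2$. If it does not, moving a distance $cv_s$ from $\lambda_s$ toward $\iota_1$ gains at least $cv_s^2$. Then $G\ge U_\nu(\kappa)-U_\nu(\lambda_s)\ge cv_s^2$. Both cases give (8).

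For (iii), we claim that with probability tending to one, uniformly in $z$, $\lambda$ and $|d|\le\sqrt2$,
$$|d'(\Psi_T-\Psi)(z,\lambda)|\lesssim T^{-1/2}\big(E[e^21\{\lambda'X\le z\}]\big)^{1/2}+T^{-1}. \tag{9}$$
We may truncate at $|X|\le L$. Since the $f_\lambda$ are bounded, a grid in $(d,z,\lambda)$ covers the truncated functions by $T^C$ brackets of $L^2$ width $T^{-2}$. Split the sample into $\ell=\lceil C\ln T\rceil$ subsequences with spacing $\ell$. By (R3), each may be treated as i.i.d., at a total cost $O(T\beta_\ell)=o(1)$. Bernstein's inequality and a union bound over brackets and subsequences give (9).

For (iv), integrate (9) at $\lambda_s$ against $\nu$. Use (7) for $z\le\lambda_s'x_0$, and use $Ee^2\le C|d|^2$ and (8) for larger $z$. This yields
$$|d'(\Psi_{T,\nu}-\Psi_\nu)(\lambda_s)|\lesssim T^{-1/2}(\sqrt{h_s}+\sqrt G)+T^{-1}.$$
By (5) and the Cauchy–Schwarz inequality on $[0,1-1/T]$, we have $\int_0^1\sqrt{h_s}\,ds\le\sqrt{G\ln T}+C/T$. Hence
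$$U_{T,\nu}(\lambda)-U_{T,\nu}(\kappa)\le-G+C(\ln T)^C\big(\sqrt{G/T}+1/T\big)\lesssim1/T,$$
uniformly in $\nu$ and $\lambda$. ∎

### Proof of Theorem 4

For (a), we first establish uniform quadratic growth. Consider the compact set of pairs $(\nu,\kappa)$ with $\nu\in\mathcal V_0$ and $\kappa$ optimal.

If $\nu$ charges $\{z:0<P(\kappa'X\le z)<1\}$, then $H_\nu(\kappa)$ is positive definite on zero-sum vectors. By continuity and (5), quadratic growth holds with a common constant for all nearby pairs.

Otherwise, the choice of $z_0$ gives $\Psi_\nu(\kappa)=\mu$. By (6), every nearby pair has optimizer $\iota_1$, with linear growth away from it.

Compactness now gives
$$U_\nu(\kappa_\nu)-U_\nu(\lambda)\ge c|\lambda-\kappa_\nu|^2\quad\text{for all }\nu\in\mathcal V_0,\ \lambda\in\Lambda. \tag{10}$$
So $\kappa_\nu$ is unique, is continuous in $\nu$, and lies in $\Lambda_S$. By (1),
$$U_{T,\nu}(\lambda)-U_{T,\nu}(\kappa_\nu)\le T^{-1/2}\|\mathbb G_T\|_\infty|\lambda-\kappa_\nu|-c|\lambda-\kappa_\nu|^2.$$
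This proves (a). It also shows that the sample optimizers over $\Lambda$ and over $\Lambda_S$ are uniformly within $O_p(T^{-1/2})$ of $\kappa_\nu$.

For (b), every portfolio can be written as $\kappa+\Pi't/\sqrt T$, with $\kappa\in\Lambda_S$ and $t=\sqrt T\lambda_{S^c}\ge0$. By (4), $\Pi\Psi_\nu(\kappa)=0$ on $\Lambda_S$. Continuity of $H$ and (R1) therefore give
$$T\big[U_{T,\nu}(\kappa+\Pi't/\sqrt T)-U_{T,\nu}(\kappa)\big]=t'\Pi\,\mathbb G_{T,\nu}(\kappa_\nu)-\tfrac12t'\Pi H_\nu(\kappa_\nu)\Pi't+o_p(1). \tag{11}$$
This is uniform over $\nu$, bounded feasible $t$, and $\kappa\in\Lambda_S$ within $O(T^{-1/2})$ of $\kappa_\nu$.

Investors in $\mathcal N$ fall in the first case of (a). So $\Pi H_\nu(\kappa_\nu)\Pi'$ is uniformly positive definite on a small neighborhood $\mathcal N^\delta$ of $\mathcal N$. There, define $W_{T,\nu}$ like $W_\nu$, with $\mathbb G_T$ in place of $\mathcal G$.

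For $j\notin S$, we have $\pi_j=\sum_{i\in S}B_{ji}\pi_i$, where every $\pi_i\le0$. Outside $\mathcal N^\delta$, compactness thus gives $\pi_j\le-c$ for all $j\notin S$. By (1), with probability tending to one, no such investor holds an excluded asset in sample. Applying (11) at the sample optimum of the remaining investors gives
$$T\eta_T^0(S)\le\sup_{\mathcal N^\delta}W_{T,\nu}+o_p(1).$$

If $\nu$ holds every asset of $S$, apply (11) with $\kappa$ equal to her sample optimum in $\Lambda_S$. All bounded $t\ge0$ are then feasible with probability tending to one, so
$$T\eta_T^0(S)\ge W_{T,\nu}-o_p(1). \tag{12}$$
Take maxima in (12) over finite sets that increase to a dense subset of $\mathcal N$, and let $\delta\downarrow0$. Continuity of $\nu\mapsto W_\nu$ concludes the proof. ∎

### Proof of Theorem 5

We (i) strengthen spanning to dominance with a margin, (ii) show that the margin absorbs all noise outside the extreme tail, and (iii) bound the statistic on both sides by continuous functionals of the extremes. Put
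$$a_T=T^{1/\rho},\qquad c_T=a_T/T,\qquad w(z)=(1+|z|)^{1-\rho},\qquad\bar w(z)=w(\min(z,0)).$$

For (i), the density is of exact order $(1+|x|)^{-p-\rho}$. Hence, for zero-sum $d$,
$$d'H(z,\lambda)d\ge c|d|^2w(z),\qquad|\Psi(z,\lambda)-\mu1\{z>0\}|\le Cw(z).$$
For the first bound, integrate over the disc of radius $(1+|z|)/2$ around $z\mathbf 1+(1+|z|)\tilde d$ in the hyperplane.

Let $v=\nu((0,\infty])$, and let $\kappa_\nu\in\Lambda_S$ be optimal. If $Cw_\nu\ge c_0v/2$, we use (5). Otherwise the gradient is everywhere within $c_0v/2$ of $v\mu$, and we use (6). As $\bar w_\nu\le w_\nu+v$, both cases give
$$U_\nu(\kappa_\nu)-U_\nu(\lambda)\ge c\,\bar w_\nu|\lambda-\kappa_\nu|^2\quad\text{for all }\lambda.$$

Fix $\lambda$. Let $\bar\kappa$ be a point of $\Gamma_S(\lambda)$ farthest from $\lambda$, at distance $r$. Then $U_\nu(\bar\kappa)\ge U_\nu(\lambda)$, and $\kappa_\nu$ is at distance at least $r/2$ from $\lambda$ or from $\bar\kappa$. Thus $U_\nu(\kappa_\nu)-U_\nu(\lambda)\ge cr^2\bar w_\nu$ for every $\nu$. By the minimax theorem, a single $\kappa^*=\kappa^*(\lambda)\in\Gamma_S(\lambda)$ satisfies
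$$D(z,\kappa^*,\lambda)\le-cr^2\bar w(z)\quad\text{for all }z. \tag{13}$$

For (ii), let $n_T(z)=\sup_\lambda|\Psi_T-\Psi|(z,\lambda)$. By (R2), $E\sup_zn_T^2\le C/T$, and $E\sup_{z\le-y}n_T^2\le Cy^{2-\rho}/T$ for $y\ge1$. Summing over dyadic $y$ shows that
$$V_T(\delta)=\sup_{z\ge-\delta a_T}\frac{n_T(z)^2}{\bar w(z)}\quad\text{satisfies}\quad EV_T(\delta)\le\frac{C(1+\delta a_T)}T.$$

For $\kappa\in\Gamma_S(\lambda)$ and $t\in(0,1]$, put $\kappa_t=(1-t)\kappa+t\kappa^*$. Then $|\kappa_t-\lambda|\le r$. By (1), (13) and convexity, for $z\ge-\delta a_T$,
$$D_T(z,\kappa_t,\lambda)\le r\,n_T(z)-tcr^2\bar w(z)\le CV_T(\delta)/t. \tag{14}$$
For $z\le-a_T$, we always have $|D_T|\le\sqrt2\,T^{-1}\sum_{i\le T}|X_i|1\{|X_i|\ge a_T\}$, which has mean $O(c_T)$. Together with (14) for $t=\delta=1$, this shows that
$$K_T=\sup_{z,\lambda}D_T(z,\kappa^*(\lambda),\lambda)/c_T$$
has bounded mean. In particular, $\eta_T(S)/c_T\le K_T$ is tight.

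For (iii), let $\Delta_T(z,\kappa,\lambda)=D_T(a_Tz,\kappa,\lambda)/c_T$, and let $\Delta$ be the sum in the definition of $\Xi_S$. For $z\le-\delta$, only points $X_i/a_T$ of norm at least $\delta$ contribute to $\Delta_T$. These converge in law to the corresponding Poisson points (Resnick (1987), Proposition 3.21). Hence $\Delta_T\rightsquigarrow\Delta$ in the uniform norm on $[-\infty,-\delta]\times\Lambda^2$.

Put $\bar D=\max_zD$, which vanishes exactly when $\kappa\succeq\lambda$. Define the Lipschitz functionals
$$F_\delta^+(\Delta)=\sup_\lambda\min_{\Gamma_S(\lambda)}\sup_{z\le-\delta}\Delta,\qquad F_\delta^-(\Delta)=\sup_\lambda\min_{\Lambda_S}\Big[\sup_{z\le-\delta}\Delta+\bar D/\delta\Big].$$
Take $t=\sqrt\delta$. Using (14) above $-\delta a_T$ and convexity of $D_T$ below it, we get
$$\eta_T(S)/c_T\le F_\delta^+(\Delta_T)+\sqrt\delta K_T+CV_T(\delta)/(\sqrt\delta\,c_T).$$
The last two terms have mean $O(\sqrt\delta)+o(1)$, and $F_\delta^+(\Delta)\le\Xi_S$.

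Conversely, for each $\lambda$, the sample minimizer $\kappa$ in (2) has $\bar D\le2\|D_T-D\|_\infty=o_p(1)$. Therefore
$$\eta_T(S)/c_T\ge F_\delta^-(\Delta_T)-o_p(1).$$
As $\delta\downarrow0$, $F_\delta^-(\Delta)$ increases to $\Xi_S$, because minima over a compact set commute with increasing limits of continuous functions. This proves the convergence, and tightness gives $\Xi_S<\infty$.

The same two bounds apply to the minimum over spanning menus. Every other menu has $\eta_T(S)\to\eta(S)>0$, which gives the claim for $M_{q,T}$.

Finally, let $j\notin S$ and let $y$ be large. With positive probability, one Poisson point lies within distance 1 of $-y\sum_{i\in S}\iota_i$, and no other has norm above 1. Taking $\lambda=\iota_j$ and $z=-2$ then gives $\Xi_S\ge y-3$. ∎

### Proof of Theorem 6

We (i) bound the error on one block, (ii) make the bound uniform, and (iii) relate $A$ to utility gains.

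For (i), fix $(z,\kappa,\lambda)$ with $\kappa,\lambda$ supported on a common set of size $m$. Let $N_1$ and $N_2$ be the block averages of $e_t1\{\kappa'X_t\le z\}$ and $|e_t|$, and let $\tilde R=N_1/N_2\in[-1,1]$. Then
$$(\tilde R-R)\,E|e|=(N_1-EN_1)-\tilde R\,(N_2-EN_2).$$
By Assumption 3, $\|\tilde R-R\|_2\le2\sigma/\sqrt\ell$, so $P(|\tilde R-R|>\tau)\le1/4$. If $E|e|=0$, then $\tilde R=R=0$ almost surely.

For (ii), we count the subsets of $2k$ blocks picked out by the events $\{\tilde R>y\}$ and $\{\tilde R<y\}$, as all parameters vary. There are at most $p^m$ supports. By Sauer's lemma, $n$ linear forms in $j$ variables have at most $(n+1)^j$ positivity patterns.

The indicators of $\kappa'X_t>z$ and of $e_t>0$ thus have at most $(T+1)^{2m+1}$ patterns. Given these, $N_1$ and $N_2$ are linear in $d$. The indicators of $N_2>0$ have at most $(T+1)^m$ patterns. The forms $N_1-yN_2$ are linear in $(d,yd)$ and have at most $(T+1)^{2m}$. The sign of $y$ settles the blocks with $N_2=0$. Counting both types of events, the total is at most $4p^m(T+1)^{5m+1}$.

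Apply (R3), and then (R4) with $\delta=1/5$. With probability at least $1-\alpha-k\beta_\ell$, for all parameters, at most 45% of the blocks have $\tilde R>R+\tau$ and at most 45% have $\tilde R<R-\tau$. Thus $|\hat R-R|\le\tau$ uniformly, and $|\hat A-A|\le\tau$. Theorem 1 now gives (a).

For (iii), suppose that $\nu$ has curvature $\gamma$ and gains $g>0$ by holding $\lambda$. For every $\kappa\in\Lambda_S$,
$$\int E[e1\{\kappa'X\le z\}]\,d\nu=E[u_\nu'(\kappa'X)e]\ge g+\tfrac\gamma2Ee^2\ge\sqrt{2\gamma g}\,E|e|.$$
Hence $A(S)\ge\sqrt{2\gamma g}$, which proves (b). If $S$ omits an asset of $S^*$, apply (b) to the enlargement $S\cup S^*$. This proves (c). ∎

### Proof of Theorem 7

Under the null, let asset 1 pay zero, and let the other assets pay independent symmetric signs. Then $\{1\}$ spans by Jensen's inequality.

Under the alternative, draw a uniform set $J\subset\{2,\dots,p\}$ of size $2q$. Give the signs in $J$ mean $a>0$, where $a^2=\ln(p/q^2)/(2T)$. The assumptions imply $qa\le\gamma$ and $qa^2\le1/8$.

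Each centered sign has kurtosis at most 3. Thus $\|e\|_4^2\le3\|e\|_2^2$, and Hölder's inequality gives $\|e\|_2\le3\|e\|_1$. So Assumption 3 holds with $\sigma=3$.

Take $u(y)=y/2-\gamma y^2/2$ on $[-1,1]$. Any menu of size at most $q$ yields expected utility at most
$$q\max_w\,(aw/2-\gamma w^2/2)=qa^2/(8\gamma).$$
Weights $a/(2\gamma)$ on $J$, with the remainder in asset 1, yield at least
$$qa^2/(4\gamma)-q^2a^4/(2\gamma)\ge3qa^2/(16\gamma).$$
The gain is therefore at least $qa^2/(16\gamma)$, as required.

Let $J'$ be an independent copy of $J$. The overlap $|J\cap J'|$ is dominated in the convex order by a binomial variable with parameters $2q$ and $2q/(p-1)$ (Hoeffding (1963), Theorem 4). Under the null, the likelihood ratio of the mixture therefore has second moment
$$E(1+a^2)^{T|J\cap J'|}\le\exp\Big(\frac{4q^2}{p-1}e^{Ta^2}\Big)=\exp\Big(\frac{4q\sqrt p}{p-1}\Big)\to1.$$
So the total variation distance between the mixture and the null tends to zero. ∎

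### Proof of Proposition 1

Fix $j\notin S$ and take $\psi=\tanh\varepsilon_j-E[\tanh\varepsilon_j\mid X_S]$. Under $Q_T$, the law of $X_S$ is unchanged, and
$$E_{Q_T}[\varepsilon_j\mid X_S]=\theta_T\operatorname{Cov}(\varepsilon_j,\tanh\varepsilon_j\mid X_S)>0.$$
The norms $\|d'X\|_1$ and $\|d'X\|_2$ are equivalent to $|d|$ uniformly for large $T$, so Assumption 3 holds.

For (a), let $\lambda$ have return $\kappa_\nu'X+c_1\theta_T\varepsilon_j$. It is feasible for large $T$ and holds one asset outside $S$. Its first-order gain over $\kappa_\nu$ is at least $cc_1\theta_T^2$. The concavity remainder is at most $Cc_1^2\theta_T^2$, since $H$ is bounded and $dQ_T\le2\,dP$. For small $c_1$, (10) then gives, for all $\kappa\in\Lambda_S$,
$$E_{Q_T}[u_\nu'(\kappa'X)e]\ge c\big(\theta_T^2+|\kappa-\kappa_\nu|^2\big)\ge c\,\theta_TE_{Q_T}|e|.$$
Hence $A(S)\ge c\theta_T$, whereas $\tau=O(\sqrt{\ln T/T})$. Apply (R4) in the proof of Theorem 6 with $\delta=0.24$ instead of $1/5$. The medians are still controlled, and the failure probability now tends to zero.

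For (b), we have $|(Q_T-P)g|\le2\theta_T(Pg^2)^{1/2}$ for every $g$. So (9) holds with $T^{-1/2}+\theta_T$ in place of $T^{-1/2}$. The proof of Theorem 3 then gives $\sqrt T\eta_T(S)\lesssim T^{\zeta-1/2}$ with probability tending to one. This bound is $o(b^{-1/2})$.

Since $b\theta_T^2\to0$, the laws of a subsample under $Q_T$ and under $P$ merge in total variation. Also $P(W_\nu>0)\ge1/2$. By (12), there is $x>0$ with $\liminf Q_T(b\,\eta_b(S)>x)>\alpha$. The fraction of subsamples in which this event occurs has variance $O(b/T)$. Thus the critical value is at least $xb^{-1/2}$ with probability tending to one.

For (c), the tilt changes $\Psi(z,\lambda)$ by at most $C\theta_T\bar w(z)$. This adds $O(\theta_T^2)=o(c_T)$ to the bound on $EV_T(\delta)$. The Poisson limit is unchanged because $dQ_T/dP\to1$ uniformly. The proof of Theorem 5 therefore applies. ∎
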